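# LINEARLY STABLE EXPLICIT RUNGE–KUTTA METHODS WITH POSITIVE WEIGHTS CONVERGE WEAKLY FOR MONOTONE LIPSCHITZ EQUATIONS AT SMALL STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which explicit Runge–Kutta schemes can replace the extragradient method for a solvable equation $Ax=0$, where $A$ is monotone and Lipschitz-continuous on a whole Hilbert space. A scheme with positive weights converges weakly for all such equations, at every sufficiently small constant step size, if and only if it does so for skew linear mappings of the plane. The worst-case order of the last residual is also the linear one. In particular, the classical fourth-order method converges at small step sizes, with sharp residual order $n^{-1/6}$. For no step size can its convergence be deduced from the monotonicity and Lipschitz inequalities between the visited points and the solution alone. We also allow zero weights when the linear damping is of order at most four, and show that the linear test can fail with zero weights at order six.

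**Key words:** *extragradient method, Runge–Kutta method, monotone mapping, variational inequality, weak convergence, nonlinear stability*

**Mathematics Subject Classification:** *47H05, 47J25, 65L06, 65L20*

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A mapping $A$ of a set $D\subset H$ into $H$ is monotone and $k$-Lipschitz-continuous if

$$\langle Ax-Ay,x-y\rangle\ge0\quad\text{and}\quad\|Ax-Ay\|\le k\|x-y\|\qquad(x,y\in D).\tag{1.1}$$

For such a mapping with $D=H$, we consider the problem

$$\text{find }x\in H\text{ such that }Ax=0.\tag{1.2}$$

Its solution set is written $A^{-1}0$. Smooth convex-concave saddle problems and fixed point problems for Lipschitz pseudocontractions of $H$ have this form. Variational inequalities and equilibrium problems can be brought to it; see Corollary 3.4.

A mapping is $\alpha$-inverse-strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. For this smaller class, the iteration $x_{n+1}=x_n-\lambda Ax_n$ suffices. For the class (1.1), Korpelevich [9] proposed the extragradient method, whose unconstrained form is

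$$y_n=x_n-\lambda Ax_n,\qquad x_{n+1}=x_n-\lambda Ay_n.\tag{1.3}$$

Peng and Yao [12] combined its projected form with an outer approximation step. They obtained strong convergence to a common solution of a variational inequality, a generalized equilibrium problem and a fixed point problem. The extragradient step is what frees their variational inequality from inverse-strong monotonicity. It enters through an estimate which, for (1.3) and $p\in A^{-1}0$, reads

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\lambda^2k^2)\|x_n-y_n\|^2.\tag{1.4}$$

We ask which other explicit schemes handle the whole class (1.1). The natural family containing (1.3) is that of the explicit Runge–Kutta schemes

$$\begin{cases}y_n^i=x_n-\lambda\sum_{j<i}a_{ij}Ay_n^j,& i=1,\dots,s,\\[2pt] x_{n+1}=x_n-\lambda\sum_{i=1}^sb_iAy_n^i,\end{cases}\tag{1.5}$$

whose *weights* $b_i$ sum to $1$. Let $M=(a_{ij})$ be the strictly lower triangular coefficient matrix, let $\mathbf 1=(1,\dots,1)^\top$, and define the polynomials

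$$P(t)=(I+tM)^{-1}\mathbf 1,\qquad R(t)=1-t\,b^\top P(t).$$

If $H=\mathbf C$ and $\lambda Ax=\mathrm i\omega x$, then $x_{n+1}=R(\mathrm i\omega)x_n$. There are a unique integer $r\ge1$ and a unique $\kappa\ne0$ such that

$$|R(\mathrm i\omega)|^2=1-\kappa\omega^{2r}+O(\omega^{2r+2}).\tag{1.6}$$

We call the scheme *linearly stable*, with damping of order $2r$, if $\kappa>0$. The method (1.3) has $r=1$ and $\kappa=1$. The classical fourth-order method

$$\begin{cases}y_n^1=x_n,\quad y_n^2=x_n-\frac\lambda2Ay_n^1,\quad y_n^3=x_n-\frac\lambda2Ay_n^2,\quad y_n^4=x_n-\lambda Ay_n^3,\\[2pt] x_{n+1}=x_n-\frac\lambda6\left(Ay_n^1+2Ay_n^2+2Ay_n^3+Ay_n^4\right)\end{cases}\tag{1.7}$$

has $r=3$ and $\kappa=1/72$.

Burrage and Butcher [2] and Crouzeix [4] proved that algebraically stable Runge–Kutta steps are nonexpansive for monotone $A$, but those methods are implicit. The contractivity theory of Dahlquist and Jeltsch [6] covers explicit methods with positive weights, but it requires inverse-strong monotonicity.

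For *linear* monotone $A$, Tadmor [16] proved uniform stability of linearly stable schemes at small step sizes. Sun and Shu [15] showed that one step of (1.7) can increase the norm even in that case, although two small steps cannot. Thus (1.7) satisfies no analogue of (1.4). Ranocha [13] gave nonlinear examples in which standard explicit schemes increase the norm.

Convergence proofs for extragradient-type methods usually add up the inequalities (1.1) between iterates and a solution. This is also the basis of the computer-assisted last-iterate bounds in [7, 8]. Ryu, Taylor, Bergeling and Giselsson [14] observed that finite data satisfying (1.1) need not come from a monotone Lipschitz mapping on $H$, so that this approach carries no guarantee of tightness.

Here we prove that, for positive weights and small step sizes, linear stability is necessary and sufficient for weak convergence on all solvable problems (1.2). The sharp residual order is $n^{-1/(2r)}$. Convergence also holds for nonnegative weights when $r\le2$, which includes (1.3). To our knowledge, the result is new already for (1.7). Section 4 shows that (1.7) can diverge at every step size if (1.1) holds only on a set containing the visited points and the solution. It also shows that zero weights can destroy convergence when $r=3$.

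Our bound on $\lambda k$ depends only on the coefficients of the scheme. We do not compute its best value, and we make no claim about negative weights.

## 2 Preliminaries

We use two standard facts. If $A:H\to H$ is monotone and continuous, $x_n\rightharpoonup x$ and $Ax_n\to0$, then $Ax=0$. Also, by Opial's argument [11], a sequence converges weakly if its weak cluster points lie in a nonempty set $Z$ and its distance to each point of $Z$ has a limit.

The first lemma rests on the transportation formula of Burachik, Sagastizábal and Svaiter [1] and on an estimate of the kind used by Monteiro and Svaiter [10]. Its proof evaluates the mapping at points which the scheme does not visit.

**Lemma 2.1.** *Let $G:H\to H$ be monotone and $\varepsilon$-Lipschitz-continuous. For finitely many points $y_\alpha$, put $f_\alpha=Gy_\alpha$ and $m_{\alpha\gamma}=\langle f_\alpha-f_\gamma,y_\alpha-y_\gamma\rangle$. If the real numbers $v_\alpha$ sum to $0$, then*

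$$\Big\|\sum v_\alpha f_\alpha\Big\|^2\le2\varepsilon^2\Big\|\sum v_\alpha y_\alpha\Big\|^2+8\varepsilon\sum_{\alpha,\gamma}|v_\alpha v_\gamma|\,m_{\alpha\gamma}.$$

*Proof.* For a probability vector $\pi$, put $\bar y=\sum\pi_\alpha y_\alpha$, $\bar f=\sum\pi_\alpha f_\alpha$ and $\sigma(\pi)=\frac12\sum\pi_\alpha\pi_\gamma m_{\alpha\gamma}$. For every $y\in H$,

$$0\le\sum\pi_\alpha\langle Gy-f_\alpha,y-y_\alpha\rangle=\langle Gy-\bar f,y-\bar y\rangle+\sigma(\pi).$$

The choice $y=\bar y-(G\bar y-\bar f)/(2\varepsilon)$ gives $\|G\bar y-\bar f\|^2\le4\varepsilon\sigma(\pi)$.

Write a nonzero $v$ as $c(\pi-\pi')$, with $c>0$ and probability vectors of disjoint supports. Then

$$\Big\|\sum v_\alpha f_\alpha\Big\|\le\varepsilon\Big\|\sum v_\alpha y_\alpha\Big\|+2c\sqrt\varepsilon\left(\sqrt{\sigma(\pi)}+\sqrt{\sigma(\pi')}\right).$$

Since $2c^2(\sigma(\pi)+\sigma(\pi'))\le\sum|v_\alpha v_\gamma|m_{\alpha\gamma}$, squaring proves the claim. □

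The next lemma follows from Lagrange's interpolation formula.

**Lemma 2.2.** *Let $\pi$ be a polynomial of degree less than $q$, with real or $H$-valued coefficients. Let $J$ be an interval of length at most $cm$, where $m>0$. If $\|\pi\|\le\Psi$ at $q$ points of $J$ with mutual distances at least $m$, then $\|\pi\|+m\|\pi'\|\le K\Psi$ on $J$, where $K$ depends only on $q$ and $c$.*

Polynomials in $z$ act on sequences through the shift $(zw)_n=w_{n+1}$, and we put $\Delta=z-1$. For a fixed integer $T\ge1$, write

$$[u,w]=\sum_{n=0}^{T-1}\langle u_n,w_n\rangle,\qquad |w|^2=[w,w].$$

Summation by parts takes the form

$$[\Delta u,w]+[zu,\Delta w]=[zu,zw]-[u,w]=\langle u_T,w_T\rangle-\langle u_0,w_0\rangle.\tag{2.1}$$

The last lemma is a telescoping identity in the spirit of Dahlquist's $G$-stability [5].

**Lemma 2.3.** *Let $\tau$ be a real polynomial with $\tau(1)=0$, $\tau'(1)=-1$ and $2\operatorname{Re}\tau(e^{\mathrm i\xi})\sim-\kappa\xi^{2r}$ as $\xi\to0$. Then every sequence $w$ in $H$ satisfies*

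$$2[\tau w,w]=\|w_0\|^2-\|w_T\|^2-\kappa|\Delta^rw|^2+\sum_{j>r}\gamma_j|\Delta^jw|^2+Q_T-Q_0,$$

*where $Q_n$ is a linear combination of the products $\langle(\Delta w)_{n+p},w_{n+q}\rangle$, $p,q\ge0$. Both sums are finite, and their coefficients depend only on $\tau$.*

*Proof.* The symmetric Laurent polynomial $\tau(z)+\tau(1/z)$ is a polynomial in $\delta=(z-1)(z^{-1}-1)$. By hypothesis it has the form $-\kappa\delta^r+\sum_{j>r}\gamma_j\delta^j$. Hence

$$2\langle(\tau w)_n,w_n\rangle+\kappa\|(\Delta^rw)_n\|^2-\sum_{j>r}\gamma_j\|(\Delta^jw)_n\|^2=\sum c_{pq}\langle w_{n+p},w_{n+q}\rangle,$$

where $(c_{pq})$ is symmetric and $\sum c_{pq}z^{p-q}=0$. Every diagonal of $(c_{pq})$ therefore sums to zero. So the right side equals $V_{n+1}-V_n$ for some $V_n=\sum d_{pq}\langle w_{n+p},w_{n+q}\rangle$. Testing with the scalar sequence $w_n=n$ gives $\sum d_{pq}=-1$. Thus $Q_n=V_n+\|w_n\|^2$ has the stated form. Now sum over $n<T$. □

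## 3 Weak Convergence Theorem

We prove the main theorem and then derive three corollaries. As in the multiplier method of Zames and Falb [17], the proof compares the trajectory with its own time shifts. The new point is that the summed monotonicity gaps are almost polynomials in the shift, and are small at shift zero. This lets us bound them all by the initial residual.

**Theorem 3.1.** *Let the scheme (1.5) be linearly stable, and assume that either*

*(a) all weights are positive, or*

*(b) all weights are nonnegative and $r\le2$.*

*Then there are $\varepsilon_0,K>0$, depending only on the coefficients of the scheme, with the following property. Let $A:H\to H$ be monotone and $k$-Lipschitz-continuous with $A^{-1}0\neq\emptyset$. Let $0<\lambda k\le\varepsilon_0$, $x_0\in H$ and $d=\operatorname{dist}(x_0,A^{-1}0)$. Then:*

*(i) $\|x_n-p\|\le(1+K\lambda k)\|x_0-p\|$ for all $n$ and all $p\in A^{-1}0$.*

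*(ii) $Ax_n\to0$, and $\{x_n\}$ converges weakly to a point of $A^{-1}0$.*

*(iii) $\min_{m\le n}\|Ax_m\|\le K\lambda^{-1}d\,n^{-1/(2r)}$ for $n\ge1$. In case (a), $\|Ax_n\|$ itself satisfies this bound.*

*(iv) If $A-\mu I$ is monotone for some $\mu>0$, then the zero $p$ of $A$ satisfies $\|x_n-p\|\le Ke^{-\lambda\mu n/K}d$.*

*Proof.* Put $\varepsilon=\lambda k\le1$, $f_n^i=\lambda Ay_n^i$ and $f_n=f_n^1=\lambda Ax_n$. Let $\mathbf y$ and $\mathbf f$ be the columns formed by the sequences $y^i$ and $f^i$. The scheme reads

$$\mathbf y=\mathbf 1x-M\mathbf f,\qquad\Delta x=-b^\top\mathbf f.\tag{3.1}$$

Fix $T\ge1$ and put $N=r+2$. Let $L$ be a large multiple of $8N$. We shall choose first $L$ and then $\varepsilon_0$, both in terms of the scheme alone.

Until $L$ is chosen, $K$ denotes constants which depend on the scheme but *not on $L$*. The constants in $O(\cdot)$ may depend on the scheme, on $L$, and on the polynomial rows involved. All rows used below come from a finite list determined by the scheme and $L$. No constant depends on $H$, $A$, $\varepsilon$, $x_0$ or $T$.

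**Step 1. Combinations of stage points.** A *row* is an element $v=(v_1,\dots,v_s)$ of $\mathbf R[z]^s$. We write $v_{ip}$ for the coefficient of $z^p$ in $v_i$, and $e_i$ for the unit rows. Thus $(v\mathbf y)_n=\sum v_{ip}y^i_{n+p}$. Define

$$\hat v(t)=\sum_iv_i(R(t))P_i(t),\qquad Z_j=\{v:\ t^j\text{ divides }\hat v(t)\}.$$

The number $\hat v(0)$ is the sum of the coefficients of $v$. Since $R(t)=1-t+\cdots$, multiplication by $\Delta$ raises the order of vanishing of $\hat v$ by exactly one.

If $v\in Z_1$, then $v\mathbf 1=g\Delta$ for a polynomial $g$. With $v^\flat=-gb^\top-vM$, the equations (3.1) and $P=\mathbf 1-tMP$ give

$$v\mathbf y=v^\flat\mathbf f,\qquad\hat v(t)=t\,\widehat{v^\flat}(t).\tag{3.2}$$

In particular, $v\in Z_{j+1}$ implies $v^\flat\in Z_j$. Induction over successive stages, using the Lipschitz bound, shows that every row satisfies

$$(v\mathbf y)_n=\hat v(0)x_n+O(\|f_n\|),\qquad(v\mathbf f)_n=\hat v(0)f_n+O(\varepsilon\|f_n\|).\tag{3.3}$$

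Boundary terms will be measured by

$$\beta=\varepsilon\left(\|f_0\|^2+\|f_T\|^2\right).$$

Each $Z_j$ is a submodule of $\mathbf R[z]^s$, so it is finitely generated. For $1\le j\le r+1$, fix a finite generating set, and let $E_j$ be the maximum of $|v\mathbf f|$ over that set. By (2.1) and (3.3), shifting a generator changes $|v\mathbf f|^2$ by $O(\beta)$. Hence

$$|v\mathbf f|^2=O(E_j^2+\beta)\qquad(v\in Z_j).\tag{3.4}$$

For integers $l\ge0$, define the summed monotonicity gaps

$$\phi_{ij}(l)=\phi_{ji}(-l)=[z^lf^i-f^j,\ z^ly^i-y^j]\ge0.$$

Put

$$\Phi=\max_{i,j,\,|l|\le L}\phi_{ij}(l),\qquad\Gamma(v,w)=\sum_{i,p,j,q}v_{ip}w_{jq}\,\phi_{ij}(p-q).$$

The form $\Gamma$ is symmetric, and $\Gamma(zv,zw)=\Gamma(v,w)$. By (2.1) and (3.3),

$$[z^pf^i-z^qf^j,\ z^py^i-z^qy^j]=\phi_{ij}(p-q)+O(\beta).\tag{3.5}$$

Multiplying by $v_{ip}w_{jq}$ and summing, we get

$$[v\mathbf f,w\mathbf y]+[w\mathbf f,v\mathbf y]=-\Gamma(v,w)+O(\beta)\qquad(v,w\in Z_1).\tag{3.6}$$

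Also, Lemma 2.1 summed over $n<T$ gives

$$|v\mathbf f|^2\le2\varepsilon^2|v\mathbf y|^2+O(\varepsilon(\Phi+\beta))\qquad(v\in Z_1,\ \deg v\le L).\tag{3.7}$$

**Step 2. The gaps are almost polynomials.** Put

$$\eta=\varepsilon(\Phi+E_r^2)+\beta.$$

We take $L$ larger than the degrees of the generators and of the other $L$-independent rows introduced below. Applying (3.7) to the generators of $Z_{r+1}$, and using (3.2) and (3.4), we find $E_{r+1}^2=O(\eta)$. By (3.2), (3.4) and (3.6), it follows that

$$|v\mathbf f|^2+|v\mathbf y|^2=O(\eta),\qquad\Gamma(v,w)=O(\eta)\qquad(v,w\in Z_N).\tag{3.8}$$

Take $v=z^p\Delta^Ne_i$ and $w=z^q\Delta^Ne_j$ with $0\le p,q\le2L$. Up to sign, $\Gamma(v,w)$ is the central difference of order $2N$ of $\phi_{ij}$ at $p-q$. These differences are therefore $O(\eta)$. By Newton's formula, $\phi_{ij}$ differs by $O(\eta)$ from a polynomial of degree less than $2N$ on the integers of $[-2L,2L]$.

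Apply Lemma 2.2 with $m=L/(8N)$. If $\phi_{ij}\le\Psi$ on the integers of $[L/4,L/2]$, then for $|l|,|l'|\le2L$,

$$\phi_{ij}(l)\le K\Psi+O(\eta),\qquad|\phi_{ij}(l)-\phi_{ij}(l')|\le K\Psi\frac{|l-l'|}{L}+O(\eta).\tag{3.9}$$

Let $\Theta$ denote any quantity whose absolute value is at most $K\Phi/L+O(\eta)$. For rows $v,w$ independent of $L$, the choice $\Psi=\Phi$ yields

$$\Gamma(z^lv,w)=\sum_{i,j}v_i(1)w_j(1)\phi_{ij}(l)+\Theta\qquad(0\le l\le L).\tag{3.10}$$

Fix an index $h$ with $b_h>0$. Since $R$ is locally invertible at $0$, there are polynomials $g_i$ such that $t^N$ divides $P_i(t)-P_h(t)-g_i(R(t))$. In particular $g_i(1)=0$. As $P_1=1$, the row $e_i-e_h-g_ie_1$ belongs to $Z_N$, and its value at $z=1$ is $e_i-e_h$. Applying (3.8) and (3.10) to two such rows, we obtain

$$\phi_{ij}(l)-\phi_{ih}(l)-\phi_{hj}(l)+\phi_{hh}(l)=\Theta\qquad(0\le l\le L).\tag{3.11}$$

Set $l=0$, and note that $\phi_{ii}(0)=0$ for all $i$. The case $j=i$ gives $\phi_{ih}(0)=\Theta$. The general case then gives

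$$\phi_{ij}(0)=\Theta.\tag{3.12}$$

**Step 3. Two energy identities.** Let $t(z)$ be the local inverse of $R$ with $t(1)=0$, and write $t(e^{\mathrm i\xi})=\sigma+\mathrm i\omega$. As $\xi\to0$, we have $\omega\sim-\xi$ and

$$1=|R(\sigma+\mathrm i\omega)|^2=|R(\mathrm i\omega)|^2-(2+o(1))\sigma.$$

Thus $2\sigma\sim-\kappa\xi^{2r}$. Let $\tau$ be the Taylor polynomial of $t(z)$ of order $2r+1$ at $z=1$. Then $\tau$ satisfies the hypotheses of Lemma 2.3, and $\rho(z)=R(\tau(z))-z$ is divisible by $\Delta^{2r+2}$.

Because $M$ is nilpotent,

$$\ell=b^\top(I+\tau M)^{-1}$$

is a polynomial row, and $\ell(1)=b^\top$. Put $u=\ell\mathbf y$. From $\tau\ell\mathbf 1=1-R(\tau)$, $\tau\ell M=b^\top-\ell$ and (3.1), we get the exact relation

$$\ell\mathbf f=\tau u+\rho x.$$

Let $W$ be a scalar polynomial. Apply Lemma 2.3 to $Wu$, and apply (2.1) $r+1$ times to $[\rho Wx,Wu]$. Since $x=e_1\mathbf y$, the result is

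$$2[W\ell\mathbf f,Wu]=\|(Wu)_0\|^2-\|(Wu)_T\|^2-\kappa|\Delta^rWu|^2+\mathcal E.\tag{3.13}$$

Here $\mathcal E$ is a finite sum of terms of the two kinds

$$[\Delta^{r+1}Wv\mathbf y,\ \Delta^{r+1}Ww\mathbf y],\qquad\langle(\Delta Wv\mathbf y)_n,(Ww\mathbf y)_n\rangle\quad(n=0,T),$$

with rows $v,w$ depending only on the scheme.

First take $W=z^l-1$, where $0\le l\le L$. Terms of the first kind are $O(\eta)$ by (3.8). Terms of the second kind are $O(\beta)$ by (3.2) and (3.3). The same two formulas give

$$((z^l-1)u)_n=-lf_n+O(\varepsilon\|f_n\|).\tag{3.14}$$

By (3.6), the left side of (3.13) is $2\Gamma(z^l\ell,\ell)-2\Gamma(\ell,\ell)+O(\beta)$. Using (3.10) and (3.12), we reach the first identity:

$$2\sum_{i,j}b_ib_j\phi_{ij}(l)+\kappa|\Delta^r(z^l-1)u|^2+l^2\left(\|f_T\|^2-\|f_0\|^2\right)=\Theta.\tag{3.15}$$

Next translate an arbitrary zero of $A$ to the origin, so that $\|f_n\|\le\varepsilon\|x_n\|$. Put

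$$\beta^*=\|f_0\|\|x_0\|+\|f_T\|\|x_T\|\ \ge\ \|f_0\|^2+\|f_T\|^2.$$

Take $W=1$. By (3.2)–(3.4), $\mathcal E=O(E_r^2+\beta^*)$ and $\|u_n\|^2=\|x_n\|^2+O(\|f_n\|\|x_n\|)$. The coefficients of $\ell$ sum to $1$, so (3.5) and (2.1) give

$$\begin{aligned}2[\ell\mathbf f,u]&=2\sum_{i,p}\ell_{ip}[z^pf^i,z^py^i]-\Gamma(\ell,\ell)+O(\beta)\\&=2\sum_ib_i[f^i,y^i]+O(\Phi+\beta^*).\end{aligned}$$

This proves the second identity:

$$\|x_T\|^2+\kappa|\Delta^ru|^2+2\sum_ib_i[f^i,y^i]=\|x_0\|^2+O(\Phi+E_r^2+\beta^*).\tag{3.16}$$

Each $[f^i,y^i]$ is nonnegative by monotonicity.

Finally, for $1\le j\le r$, the row $(\Delta^{j+1}\ell)^\flat$ lies in $Z_j\setminus Z_{j+1}$. Every generator of $Z_j$ is thus a real multiple of this row plus an element of $Z_{j+1}$. Consequently

$$E_j^2\le K|\Delta^{j+1}u|^2+O(E_{j+1}^2+\beta).\tag{3.17}$$

For $j=r$, the last term is $O(\eta)$.

**Step 4. The error in case (a).** Choose $l\in[0,L]$ at which the maximum $\Phi$ is attained. Add (3.15) for this $l$ to (3.15) for $l=1$. Since all weights are positive, (3.17) gives

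$$K^{-1}(\Phi+E_r^2)+(l^2+1)\left(\|f_T\|^2-\|f_0\|^2\right)\le K\Phi/L+O(\eta).$$

Fix $L\ge4K^2$. For sufficiently small $\varepsilon_0$, the terms on the right containing $\Phi$ or $E_r$ can be absorbed on the left. We are left with

$$(2K)^{-1}(\Phi+E_r^2)+(l^2+1)\left(\|f_T\|^2-\|f_0\|^2\right)\le O(\beta).$$

After a further decrease of $\varepsilon_0$, this implies

$$\|f_T\|\le2\|f_0\|,\qquad\Phi+E_r^2=O(\|f_0\|^2).\tag{3.18}$$

**Step 5. The error in case (b).** Put

$$\Phi_h=\max_{|l|\le L}\phi_{hh}(l),\qquad\eta_1=\sqrt\varepsilon\,(\Phi+E_1^2)+\beta.$$

By (3.4), $\eta=O(\eta_1)$. Let $c_i=\sum_ja_{ij}$. For an integer $l\in[L/4,L/2]$, consider

$$v=z^le_i-(1-\theta)e_h-\theta z^{2l}e_h,\qquad\theta=\frac{l+c_i-c_h}{2l}.$$

For large $L$ we have $\theta\in[1/4,3/4]$. Since $P_i(t)=1-c_it+\cdots$, the row $v$ belongs to $Z_2$. By (3.2), (3.4) and (3.7), $|v\mathbf f|\,|v\mathbf y|=O(\eta_1)$. So (3.6) gives

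$$(1-\theta)\phi_{ih}(l)+\theta\phi_{ih}(-l)=\theta(1-\theta)\phi_{hh}(2l)+O(\eta_1).$$

Therefore $\phi_{ih}(l)\le\Phi_h+O(\eta_1)$ for these $l$. From (3.9) and (3.11),

$$\Phi\le K\Phi_h+K\Phi/L+O(\eta_1).$$

The weights are nonnegative and $b_h>0$, so (3.15) and (3.17) yield

$$\Phi_h+E_r^2\le K\Phi/L+O(\|f_0\|^2+\eta).$$

Choosing $L$ large and then $\varepsilon_0$ small, we obtain $\Phi+E_r^2=O(\sqrt\varepsilon E_1^2+\beta^*)$.

Moreover, $E_1^2=O(|\Delta^ru|^2+E_r^2+\beta)$. This is trivial for $r=1$, and it is (3.17) for $r=2$. Hence, for small $\varepsilon_0$,

$$\Phi+E_r^2=O\left(\sqrt\varepsilon\,|\Delta^ru|^2+\beta^*\right).\tag{3.19}$$

**Step 6. Conclusion.** Now $L$ is fixed, and all constants depend only on the scheme. Inserting (3.18) or (3.19) in (3.16), we obtain, for small $\varepsilon_0$ and every $T\ge1$,

$$\|x_T\|^2+\frac\kappa2|\Delta^ru|^2+2\sum_ib_i[f^i,y^i]\le\|x_0\|^2+K\beta^*.\tag{3.20}$$

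Since $\beta^*\le\varepsilon(\|x_0\|^2+\|x_T\|^2)$, assertion (i) follows. We may assume that the factor in (i) is at most $2$. All our estimates remain valid when any iterate is taken as the starting point.

Place the origin at the zero nearest to $x_0$. By (i), (3.3), (3.14) and (3.20),

$$\sup_n\|u_n\|\le Kd,\qquad\sum_{n=0}^\infty\|(\Delta^ru)_n\|^2\le Kd^2,\qquad\|f_n\|\le2\|(\Delta u)_n\|.$$

We claim that

$$f_n\to0\quad\text{and}\quad\frac1T\sum_{n<T}\|f_n\|^2\le Kd^2T^{-1/r}.\tag{3.21}$$

This is immediate for $r=1$. Let $r\ge2$, and let $m\ge1$ be an integer. Let $\pi$ be the polynomial of degree less than $r$ with $\pi(q)=u_{n+q}$ for $0\le q<r$. Newton's formula gives

$$\|u_{n+q}-\pi(q)\|\le Km^{r-1}\sum_{j<rm}\|(\Delta^ru)_{n+j}\|\qquad(0\le q\le rm).$$

Since $(\Delta u)_n=\pi(1)-\pi(0)$, Lemma 2.2 and the Cauchy–Schwarz inequality imply

$$\|f_n\|^2\le Km^{-2}d^2+Km^{2r-3}\sum_{j<rm}\|(\Delta^ru)_{n+j}\|^2.$$

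Letting $n\to\infty$ and then $m\to\infty$ shows that $f_n\to0$. Averaging over $n<T$ with $m=\lceil T^{1/(2r)}\rceil$ completes the proof of (3.21).

The first part of (iii) follows from (3.21). In case (a), (3.18) gives $\|f_n\|\le2\|f_m\|$ for $m\le n$, which proves the second part.

For $p\in A^{-1}0$, apply (3.20) from the starting point $x_m$. Since $f_n\to0$,

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|x_m-p\|^2+K\|f_m\|\|x_m-p\|.$$

Taking the lower limit in $m$ shows that $\lim\|x_n-p\|$ exists. Every weak cluster point of $\{x_n\}$ is a zero of $A$, so (ii) follows.

Under the hypothesis of (iv), take $p=0$. For small $\varepsilon_0$, (3.3) and (i) give $\|y_n^h\|\ge\|x_n\|/2\ge\|x_T\|/4$ for $n<T$. Hence $[f^h,y^h]\ge\lambda\mu T\|x_T\|^2/16$. By (3.20), the distance to $p$ is at least halved in every $\lceil K/(\lambda\mu)\rceil$ steps. Together with (i), this proves (iv). □

Theorem 3.1 yields the following characterization and applications.

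**Corollary 3.2.** *For a scheme (1.5) with positive weights, the following are equivalent:*

*(1) The scheme is linearly stable.*

*(2) There is $\varepsilon_0>0$ such that its iterates converge weakly to a zero of $A$ whenever $A$ is a monotone, $k$-Lipschitz-continuous mapping of a Hilbert space into itself, $A^{-1}0\neq\emptyset$ and $0<\lambda k\le\varepsilon_0$.*

*When these hold, the exponent $1/(2r)$ in Theorem 3.1(iii) is optimal.*

*Proof.* Theorem 3.1 shows that (1) implies (2). Let $H=\mathbf C$, $\lambda Ax=\mathrm i\omega x$ and $x_0=1$. If $\kappa<0$, then $|x_n|\to\infty$ for every small $\omega>0$, so (2) fails.

If $\kappa>0$, take $\omega=n^{-1/(2r)}$, which is at most $\lambda k$ for large $n$. Then

$$\min_{m\le n}\lambda|Ax_m|=\omega|R(\mathrm i\omega)|^n\sim e^{-\kappa/2}n^{-1/(2r)}.\qquad\square$$

**Corollary 3.3.** *There are absolute constants $\varepsilon_0,K>0$ with the following property. If $A:H\to H$ is monotone and $k$-Lipschitz-continuous, $A^{-1}0\neq\emptyset$ and $0<\lambda k\le\varepsilon_0$, then the iterates of (1.7) converge weakly to a zero of $A$, and*

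$$\|Ax_n\|\le K\lambda^{-1}\operatorname{dist}(x_0,A^{-1}0)\,n^{-1/6}\qquad(n\ge1).$$

*Proof.* The weights are positive, and $|R(\mathrm i\omega)|^2=1-\omega^6/72+\omega^8/576$. □

Every three-stage method of order three has $|R(\mathrm i\omega)|^2=1-\omega^4/12+\omega^6/36$. Theorem 3.1 therefore covers all such methods with nonnegative weights.

We return to the problem of [12]. Let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. Let $F:C\times C\to\mathbf R$ satisfy conditions (A1)–(A4) of [12]. That is, $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, and $F$ is upper hemicontinuous in $x$ and convex and lower semicontinuous in $y$. For $\gamma>0$ and $x\in H$, there is a unique point $w=J_\gamma x$ of $C$ with

$$F(w,y)+\gamma^{-1}\langle y-w,w-x\rangle\ge0\qquad(y\in C),$$

and $J_\gamma$ is nonexpansive [3]. Given mappings $A$, $B$ and $S$, let $\Omega$ be the set of $x\in C$ such that

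$$Sx=x,\qquad\langle Ax,y-x\rangle\ge0,\qquad F(x,y)+\langle Bx,y-x\rangle\ge0\qquad(y\in C).$$

**Corollary 3.4.** *Let $A:H\to H$ be monotone and $k$-Lipschitz-continuous, let $B:C\to H$ be $\alpha$-inverse-strongly monotone, and let $S:C\to C$ be nonexpansive. Suppose that $\Omega\neq\emptyset$ and $0<\gamma<2\alpha$. Put $U_1=SP_C$, $U_2=J_\gamma(I-\gamma B)P_C$ and*

$$\mathcal A(x,w)=\big(Ax+q+2x-U_1x-U_2x,\ w-q\big),\qquad q=x+w-P_C(x+w).$$

*Apply a scheme covered by Theorem 3.1 to $\mathcal A$ on $H\times H$, with $0<\lambda(k+7)\le\varepsilon_0$. Then the first components of the iterates converge weakly to a point of $\Omega$.*

*Proof.* Let $\mathcal A_0(x,w)=(Ax+q,w-q)$ and $y=P_C(x+w)$. For two arguments, the monotonicity product of $\mathcal A_0$ equals

$$\langle Ax-Ax',x-x'\rangle+\langle q-q',y-y'\rangle+\|(q-q')-(w-w')\|^2\ge0.$$

The zeros of $\mathcal A_0$ are the pairs $(x,-Ax)$ with $x=P_C(x-Ax)$. The mappings $U_1$ and $U_2$ are nonexpansive, and their fixed points solve the fixed point problem and the generalized equilibrium problem, respectively. Thus $\mathcal A$ is monotone and $(k+7)$-Lipschitz-continuous, and it vanishes at $(p,-Ap)$ for each $p\in\Omega$.

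Conversely, let $\mathcal A(x,w)=0$, and take the inner product with $(x-p,w+Ap)$. Since $\langle x-U_jx,x-p\rangle\ge\frac12\|x-U_jx\|^2$, we get $U_1x=U_2x=x$. Then $\mathcal A_0(x,w)=0$, so $x\in\Omega$. Now apply Theorem 3.1. □

Unlike the theorem of [12], this corollary gives weak convergence and needs $A$ on all of $H$.

## 4 Two Divergence Theorems

The first result shows that Corollary 3.3 cannot be proved, for any step size, from the inequalities (1.1) between the stage points and the solution alone.

**Theorem 4.1.** *For all $\lambda,k>0$, there are a compact set $D\subset\mathbf R^6$ containing $0$, a monotone and $k$-Lipschitz-continuous mapping $A:D\to\mathbf R^6$ with $A0=0$, and a point $x_0\in D$ with the following properties. All stage points of (1.7) lie in $D$, $\inf_n\|Ax_n\|>0$, and $\{x_n\}$ does not converge.*

*Proof.* Let $\omega>0$ be small. Put $t_1=t_2=t_4=\mathrm i\omega$, $t_3=\mathrm i\omega-\sigma$ and

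$$p_1=1,\quad p_2=1-\tfrac12t_1,\quad p_3=1-\tfrac12t_2p_2,\quad p_4=1-t_3p_3,\quad\zeta=1-\sum b_jt_jp_j.$$

Then $\zeta=R(\mathrm i\omega)+\sigma p_3(2-\mathrm i\omega)/6$. We have $|\zeta|<1$ for $\sigma=0$ and $|\zeta|>1$ for $\sigma=\omega^6$. Choose $\sigma\in(0,\omega^6)$ with $|\zeta|=1$. Then $\zeta\neq1$, and

$$|p_2|^2=1+\tfrac14\omega^2,\qquad|p_3|^2=1-\tfrac14\omega^2+O(\omega^4),\qquad|p_4|^2=1+O(\omega^4).\tag{4.1}$$

In $\mathbf R^2\times\mathbf C$, let $a=(1,0,0)$ and $e=e(\xi)=(0,\sqrt3/2,\xi/2)$, where $|\xi|=1$. Put

$$(q_1,q_2,q_3,q_4)=(0,\,-a/2,\,-e/2,\,a+e),\qquad(g_1,g_2,g_3,g_4)=(a,\,e,\,-a-e,\,a).$$

Let $\nu=\omega^{5/2}$. Let $D$ consist of the origin and the four disjoint circles $D_j=\{(p_j\xi,\nu q_j):|\xi|=1\}$. Define $A0=0$ and

$$\lambda A(p_j\xi,\nu q_j)=(t_jp_j\xi,\nu g_j).$$

We have $q_2=-g_1/2$, $q_3=-g_2/2$, $q_4=-g_3$ and $\sum b_jg_j=0$. So, from $x_0=(1,0)$, the scheme (1.7) gives $x_n=(\zeta^n,0)$ and $y_n^j\in D_j$. This sequence does not converge, and $\lambda\|Ax_n\|\ge\omega$.

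To check monotonicity, take points of $D_i$ and $D_j$ with parameters $\xi$ and $\xi'$. Put

$$\chi=\langle e(\xi),e(\xi')\rangle=1-\tfrac18|\xi-\xi'|^2\in[\tfrac12,1].$$

The second components contribute to the monotonicity product of $\lambda A$ the amount $\nu^2$ times the $(i,j)$ entry of

$$\begin{pmatrix}0&\frac12&\frac12&0\\[2pt]\frac12&0&\frac\chi2&\frac32-\chi\\[2pt]\frac12&\frac\chi2&1-\chi&\frac52+\chi\\[2pt]0&\frac32-\chi&\frac52+\chi&0\end{pmatrix}.$$

For a point of $D_j$ paired with the origin, the corresponding numbers are $0,0,\frac12,1$.

The first components contribute $0$ if neither point lies in $D_3$. They contribute at least $-3\sigma$ if exactly one does, and at least $-\sigma|\xi-\xi'|^2$ if both do. In the last two cases, the second components contribute at least $\nu^2/4$ and $\nu^2|\xi-\xi'|^2/8$, respectively. Since $\nu^2=\omega^5\ge12\sigma$ for small $\omega$, the mapping $A$ is monotone.

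Finally, subtract from $\lambda A$ the linear mapping $(w,q)\mapsto(\mathrm i\omega w,0)$. The remainder has norm $O(\nu)$. It is constant on $D_1\cup D_4$ and $O(\nu)$-Lipschitz-continuous on each of $D_2$ and $D_3$. By (4.1), the sets $\{0\}$, $D_1\cup D_4$, $D_2$ and $D_3$ are at mutual distances at least $\omega^2/10$. Hence $\lambda A$ has Lipschitz constant $O(\omega+\nu/\omega^2)=O(\sqrt\omega)$, which is at most $\lambda k$ for small $\omega$. □

The second result shows that the condition $r\le2$ in case (b) of Theorem 3.1 cannot be relaxed to $r\le3$. Consider the nested extragradient scheme

$$y_n^2=x_n-\tfrac\lambda4Ax_n,\quad y_n^3=x_n-\tfrac\lambda3Ay_n^2,\quad y_n^4=x_n-\tfrac\lambda2Ay_n^3,\quad x_{n+1}=x_n-\lambda Ay_n^4.\tag{4.2}$$

Its weights are $(0,0,0,1)$. For linear $A$, it generates the same sequence $\{x_n\}$ as (1.7).

**Theorem 4.2.** *For all $\lambda,k>0$, there is a monotone and $k$-Lipschitz-continuous mapping $A:\mathbf R^2\to\mathbf R^2$ with $A0=0$ for which (4.2) has a nonconvergent orbit.*

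*Proof.* Identify $\mathbf R^2$ with $\mathbf C$, and let $\Pi$ be the projection onto the closed unit disc. For small $\omega>0$ and $0\le\sigma\le\omega^4$, put

$$\lambda Ax=\mathrm i\omega x+\delta(x-\Pi x),\qquad\delta=\frac{\sigma}{1-|1-\mathrm i\omega/4|^{-1}}=O(\omega^2).$$

The mapping $A$ is monotone, commutes with rotations, and is $k$-Lipschitz-continuous for small $\omega$.

Start from $x_0=1$. Then $y_0^2=1-\mathrm i\omega/4$ and $\lambda Ay_0^2=(\mathrm i\omega+\sigma)y_0^2$. Direct calculation gives

$$|y_0^3|^2=1-\omega^2/18+O(\omega^4),\qquad|y_0^4|^2=1-\omega^2/12+O(\omega^4).$$

Both points lie in the unit disc, so

$$x_1=R(\mathrm i\omega)+\tfrac16\sigma\omega^2(1-\mathrm i\omega/4).$$

Thus $|x_1|<1$ for $\sigma=0$ and $|x_1|>1$ for $\sigma=\omega^4$. For an intermediate $\sigma$, we have $|x_1|=1$ and $x_1\ne1$. By rotation invariance $x_n=(x_1)^n$, which does not converge. □
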